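# Metropolized Hamiltonian Monte Carlo from an arbitrary start: Benefits of guided integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fastest known mixing bounds for Metropolized Hamiltonian Monte Carlo (HMC) require a warm start. Far from equilibrium the leapfrog integrator makes a systematic energy error, and order $\sqrt d$ gradient evaluations are needed even for Gaussian targets in dimension $d$. We show that this barrier can be removed without giving up the Metropolis correction. First, we construct a randomized variant of the leapfrog step that places its force evaluation by a bisection on function values. The resulting trajectories are accepted with probability at least $9/10$ from every point of phase space. For integrators that use only gradients, we prove that such a guarantee costs nearly $\sqrt d$ evaluations. Second, we show that the resulting exactly reversible chain has a spectral gap of constant order on every smooth, strongly log-concave target. From any initial law at KL divergence $h$, it reaches total variation error $\epsilon$ with $O\big((\kappa^{2/3}d^{1/3}+\kappa)\log\frac{2+h}{\epsilon}\big)$ gradient evaluations, where $\kappa$ is the condition number. No warm-up phase and no third-derivative bound are needed.

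## 1 Introduction

Hamiltonian Monte Carlo (Duane et al., 1987; Neal, 2011) is a standard method for sampling from a smooth density $\pi\propto e^{-f}$ on $\mathbb R^d$. It proposes distant points by integrating Hamilton's equations, and corrects the integration error by an accept-reject step. The correction makes $\pi$ exactly invariant. Long-run averages then have no asymptotic bias, and the kernel can be combined with other exact updates.

The same correction can stall the chain before it reaches equilibrium. For the standard Gaussian, a leapfrog trajectory from $x$ to $x'$ with step-size $\eta$ has energy error $\eta^2(\|x'\|^2-\|x\|^2)/8$. Over unit time, this is of order $\eta^2\sqrt d$ at stationarity, but of order $\eta^2d$ from the mode. This paper asks whether a Metropolized sampler has to be slower from a poor start.

### 1.1 Past work on HMC

Chen, Dwivedi, Wainwright and Yu (2020) proved that Metropolized HMC needs $\widetilde O(\kappa d^{11/12})$ gradient evaluations from a warm start, for well-conditioned targets with a Lipschitz Hessian. For the Metropolis-adjusted Langevin algorithm (MALA), the warm-start rate is now known to be $\widetilde\Theta(\kappa\sqrt d)$ (Chewi et al., 2021; Wu et al., 2022). Qin (2026) obtained a spectral gap at this scale by randomizing the step-size. When the Hessian is Lipschitz in Frobenius norm, Chen, Gatmiry and Jiang (2023) proved the warm-start bound $\widetilde O(\kappa d^{1/4})$ for HMC. Random trajectory lengths improve the dependence on $\kappa$; see Mitra et al. (2026) for the exact flow and Bou-Rabee (2026b) for the adjusted chain.

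### 1.2 Past work on the role of initialization

Chen et al. (2020) used the conductance profile to make part of the dependence on the warmness $\beta$ doubly logarithmic. Their bound retains an additive term $\log\beta$, and for small $\kappa$ it gives $\widetilde O(\kappa^{3/4}d)$ gradient evaluations from a Gaussian start. They closed by asking whether HMC can be sublinear in $d$ from a generic initialization.

For leapfrog HMC with fixed parameters, Lee et al. (2021) showed that one cannot go below order $\sqrt d$, up to logarithms. For an adjusted kinetic Langevin chain and a Lipschitz Hessian, Bou-Rabee (2026a) proved a bound whose first term is $\widetilde O(\sqrt{\kappa d})$ from a good Gaussian start. That term grows polynomially in $\log\beta$.

The usual remedy is to warm up with an unadjusted chain (Altschuler and Chewi, 2024; Zhang et al., 2026). Samplers that are not required to preserve $\pi$ exactly achieve $\widetilde O(\kappa^{2/3}d^{1/3})$ queries (F. Chen et al., 2026a) and $\widetilde O(\kappa d^{1/5})$ queries (F. Chen et al., 2026b). At fixed accuracy and with unrestricted computation, $d^{o(1)}$ queries suffice for well-conditioned targets (OpenAI, 2026). We do not improve these unrestricted query bounds. Our subject is a single, exactly reversible kernel with a bounded cost per iteration.

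### 1.3 Our contributions

Our first contribution is a Metropolized HMC chain, which we call *guided HMC*, whose acceptance probability is bounded below at every state. Its integrator uses function values as well as gradients. Proposition 5 shows that the function values are necessary for this property.

Our second contribution is Theorem 1, which bounds the spectral gap and the mixing time of this chain. The entire dependence on $\beta$ is doubly logarithmic, and the tuning depends on neither the start nor the accuracy. With a change of integrator, this answers the question of Chen et al. (2020) at a rate that leapfrog HMC cannot attain. To our knowledge, it is the first bound of order below $\sqrt d$ for Metropolized HMC from an arbitrary start. Table 1 gives a comparison.

| Metropolized chain | Extra assumption | Start | Gradient evaluations |
|---|---|---|---|
| HMC (Chen et al., 2020) | Lipschitz Hessian, $\kappa\ll\sqrt d$ | Gaussian at the mode | $\kappa^{3/4}d$ |
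| MALA (Wu et al., 2022) | none | warm | $\kappa d^{1/2}$ |
| HMC (Chen et al., 2023) | Frobenius-Lipschitz Hessian | warm | $\kappa d^{1/4}$ |
| Kinetic Langevin (Bou-Rabee, 2026a) | Lipschitz Hessian | Gaussian near the mode | $\kappa^{1/2}d^{1/2}$ (first term) |
| **Guided HMC (this paper)** | **none** | **arbitrary** | $\kappa^{2/3}d^{1/3}+\kappa$ |

**Table 1.** Upper bounds for smooth, strongly log-concave targets, with logarithmic factors omitted.

Several ingredients have precedents.

- Random quadrature nodes were used for sampling by Shen and Lee (2019) and Bou-Rabee and Marsden (2025).
- Evaluating the force at a displaced point is the simplified Takahashi–Imada device (Hairer et al., 2009). Rescaling the momentum along a trajectory appears in Neal (2011).
- Biasing a sequence of choices and recording the bias in the acceptance ratio goes back to configurational-bias Monte Carlo (Siepmann and Frenkel, 1992).
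- The triangular law of the trajectory length and the averaged entropy inequality for the exact flow are due to Mitra et al. (2026); see also Lu (2026). Lemma 10 extends that inequality to flows with impulses.
- Lemma 11 uses the shifted chain rule idea of Altschuler and Chewi (2023).

The new ingredients are the bisection rule, its pointwise acceptance bound, and the observation that the bias it creates is paid for by the entropy it removes.

**Organization.** Section 2 defines the algorithm, and Section 3 states the results. Section 4 proves the main theorem, and Section 5 discusses open questions. Technical proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm of a random vector, and $\gamma=\mathcal N(0,I_d)$. The letters $c,C$ and the symbol $O(\cdot)$ refer to universal constants.

## 2 Background and problem set-up

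### 2.1 Markov chain basics

For a kernel $P$ and an initial law $\mu$, the mixing time is
$$\tau(\epsilon;\mu)=\min\{k:\ d_{\rm TV}(\mu P^k,\pi)\le\epsilon\}.$$
We write $D(\mu)=\mathrm{KL}(\mu\|\pi)$. A law is $\beta$-*warm* if $\mu\le\beta\pi$, and in that case $D(\mu)\le\log\beta$. For random variables $V\in\mathbb R^d$ and $X$, we set
$$\mathrm{KL}(V\mid X)=\mathbb E\,\mathrm{KL}(\mathrm{law}(V\mid X)\,\|\,\gamma).$$
By convexity, conditioning on more variables can only increase this quantity. The 2-Wasserstein distance is denoted by $W$.

### 2.2 From leapfrog HMC to guided HMC

For a position and momentum $z=(x,p)$, let $\mathcal H(z)=f(x)+\|p\|^2/2$. The flow $\dot x=p$, $\dot p=-\nabla f(x)$ preserves the law $\Pi=\pi\otimes\gamma\propto e^{-\mathcal H}$.

**A family of integrators.** Fix a step-size $\eta$. For a *node* $u\in[0,1]$, the map $\Phi_u$ performs the following updates in order:
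$$
\begin{aligned}
p&\leftarrow p-(u-\tfrac12)\eta\nabla f(x),\\
x&\leftarrow x+u\eta p,\\
p&\leftarrow p-\eta\nabla f\big(x-\tfrac12u(1-u)\eta^2\nabla f(x)\big),\\
x&\leftarrow x+(1-u)\eta p,\\
p&\leftarrow p-(\tfrac12-u)\eta\nabla f(x).
\end{aligned}\tag{1}
$$
For $u\in\{0,1\}$ this is the leapfrog step. Each update is a shear, so $\Phi_u$ preserves volume. With $F(x,p)=(x,-p)$, we have $\Phi_u^{-1}=F\Phi_{1-u}F$.

We add a very slight damping $M(x,p)=(x,\theta p)$, where $\theta<1$, and set $\Psi_u=M\Phi_uM$. The Jacobian determinant of $\Psi_u$ is $\theta^{2d}$.

**Choosing the node.** For $z=(x,p)$ and $s\in[0,1]$, define
$$
\begin{aligned}
y(s)&=x+s\eta p-\tfrac12s^2\eta^2\nabla f(x),\\
B(s)&=f(y(s))-f(x)-\langle\nabla f(x),y(s)-x\rangle,\\
\Gamma_z(s)&=sB(1)-B(s)+\tfrac12(s^2-s)B'(1).
\end{aligned}\tag{2}
$$
We will see that $\Gamma_z'(u)$ is the leading term of the energy error of $\Phi_u$ at $z$. Its average over an interval is a slope of $\Gamma_z$, which can be computed from function values once $B'(1)$ is known. Its average over $[0,1]$ is zero.

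For $I=[s,t]$, let $\sigma(I)=(\Gamma_{Mz}(t)-\Gamma_{Mz}(s))/(t-s)$. Start from $I=[0,1]$ and repeat the following step $n$ times: split $I$ into halves $J,J'$, and move to $J$ with probability
$$\frac{e^{-\sigma(J)}}{e^{-\sigma(J)}+e^{-\sigma(J')}},\tag{3}$$
and otherwise to $J'$. The node $u$ is the midpoint of the final interval. We denote its law by $q(\cdot\mid z)$, and the uniform law on the $2^n$ possible nodes by $\nu$.

The log acceptance ratio of one step is
$$r(z,u)=\mathcal H(z)-\mathcal H(\Psi_uz)+\log\frac{\nu(u)}{q(u\mid z)}+2d\log\theta.\tag{4}$$

> **Algorithm 1: One iteration of guided HMC**
>
> **Input:** a state $x$ and parameters $\eta,K,n,\theta$.
>
> 1. With probability $1/2$, set $N=1$. Otherwise set $N=j$ with probability $\omega_j=(2(K-j)-1)/K^2$, for $0\le j<K$.
> 2. Draw $p\sim\gamma$, and perform one of the next two steps according to a fair coin.
> 3. **Forward move.** Set $z_0=(x,p)$. For $j=0,\dots,N-1$, draw $u_j\sim q(\cdot\mid z_j)$ and set $z_{j+1}=\Psi_{u_j}z_j$. Accept the position of $z_N$ with probability $\min\{1,\exp(\sum_jr(z_j,u_j))\}$.
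> 4. **Backward move.** Set $z_N=(x,p)$. For $j=N-1,\dots,0$, draw $u_j\sim\nu$ and set $z_j=\Psi_{u_j}^{-1}z_{j+1}$. Accept the position of $z_0$ with probability $\min\{1,\exp(-\sum_jr(z_j,u_j))\}$.
> 5. On rejection, stay at $x$.

For $K\ge2$, an iteration uses at most $4K$ gradients and $(n+2)K$ function values.

## 3 Main results

### 3.1 Assumptions on the target distribution

We make a single assumption.

**(A)** The function $f$ is twice continuously differentiable, and $mI_d\preceq\nabla^2f\preceq LI_d$ for some $0<m\le L$. We set $\kappa=L/m$.

The parameters of the algorithm are
$$K=\big\lceil A(\kappa^{2/3}d^{1/3}+\kappa)\big\rceil,\qquad \eta=\frac{2}{K\sqrt m},\qquad n=\Big\lceil\log_2\frac1{L\eta^2}\Big\rceil,\qquad \theta=e^{-c_0L^2\eta^4}.\tag{5}$$
Here $c_0$ and $A$ are sufficiently large universal constants, chosen in that order. Note that $n=O(\log(2\kappa d))$.

### 3.2 Mixing time bounds for guided HMC

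**Theorem 1.** *Under Assumption (A), let $P$ be the kernel of Algorithm 1 with the parameters (5).*

*(a) The kernel $P$ is reversible with respect to $\pi$. Every forward move is accepted with probability at least $9/10$, whatever its position, momentum, length and nodes.*

*(b) The norm of $P$ on the mean-zero functions in $L^2(\pi)$ is at most $1-c$.*

*(c) For every initial law $\mu$ and every $\epsilon\in(0,1)$,*
$$\tau(\epsilon;\mu)\le C\log\frac{2+D(\mu)}{\epsilon}.$$

See Section 4.2 for the proof. By part (b), the asymptotic variance of every square-integrable observable is at most a universal multiple of its variance under independent sampling. Part (c) has the following consequences, in which $x^\star$ is the minimizer of $f$.

**Corollary 2.** *In the setting of Theorem 1, guided HMC reaches total variation error $\epsilon$ with $O((\kappa^{2/3}d^{1/3}+\kappa)\ell)$ gradient evaluations, and $O(\log(2\kappa d))$ times as many function evaluations, where:*

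*(a) $\ell=\log\frac{2+\log\beta}{\epsilon}$ from any $\beta$-warm start;*

*(b) $\ell=\log\frac{2+d\log\kappa}{\epsilon}$ from $\mathcal N(x^\star,L^{-1}I_d)$;*

*(c) $\ell=\log\frac{\kappa d\,(2+f(x)-f(x^\star))}{\epsilon}$ from any point $x$.*

See Appendix B for the proof.

### 3.3 Mixing time bounds via entropy contraction

A conductance is at most one, so a conductance-profile bound always spends order $\log\beta$ iterations. We use instead an approximate entropy contraction for one component of the kernel. That component need not preserve $\pi$.

**Lemma 3.** *Let $P$ be reversible with respect to $\pi$, and let $\alpha,\rho\in(0,1/2]$. Suppose that $P^2\ge\alpha Q$ for a Markov kernel $Q$ satisfying*
$$D(\mu Q)\le(1-\rho)D(\mu)+\rho/4\qquad\text{for all }\mu.\tag{6}$$
*Then conclusions (b) and (c) of Theorem 1 hold, with constants depending only on $\alpha$ and $\rho$.*

See Appendix A.1 for the proof. Let $Q_j$ be the position kernel that draws a fresh momentum and takes $j$ forward steps, with no accept-reject step.

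**Lemma 4.** *Under Assumption (A) and the choices (5), the kernel $Q=\sum_{j<K}\omega_jQ_jQ_1$ satisfies (6) with $\rho=1/300$.*

See Section 4.3 for the proof.

### 3.4 Necessity of function values

Call an HMC kernel *$K$-gradient* if it has the following form. It draws $p\sim\gamma$ and an independent seed whose law does not depend on $f$. It applies to $(x,p)$ a diffeomorphism determined by the seed and $f$. It accepts with probability $\min\{1,|\mathrm{Jac}|\,e^{-\Delta\mathcal H}\}$. The image and the Jacobian determinant are computed from at most $K$ adaptive gradient evaluations, without function values.

This class contains splitting integrators of any order, with arbitrary random step-sizes.

**Proposition 5.** *Let $K\ge1$, let $\delta\in(0,1)$, and let $d$ be sufficiently large. For every $K$-gradient kernel, there are a smooth $f$ with $\frac23I_d\preceq\nabla^2f\preceq\frac43I_d$ and a point $x$ with $d/2\le\|x\|^2\le2d$ such that*
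$$P\big(x,\{y:\langle x,y\rangle\le(1-\delta)\|x\|^2\}\big)\le\frac{CK}{\delta}\sqrt{\frac{\log d}{d}}.$$

See Appendix C for the proof. For the targets constructed there, the exact flow of unit duration ends within $O(\sqrt{\log d})$ of $x\cos1+p\sin1$. With high probability, this lies in the half-space above for $\delta=1/3$. An accurate integrator with $K\ll\sqrt{d/\log d}$ is therefore almost always rejected at $x$.

## 4 Proofs

By rescaling and translation, we take $L=1$, $m=1/\kappa$, $x^\star=0$ and $f(0)=0$. The choices (5) then give
$$T:=K\eta=2\sqrt\kappa,\qquad \eta\le\frac2A,\qquad \frac1K\le\frac1A,\qquad K\eta^4d\le\frac{16}{A^3},\qquad K^2\eta^4\le\frac{16}{A^2}.\tag{7}$$
In particular, $\eta$ may be assumed smaller than any given universal constant.

Define $R(z)=\eta\|p\|+\eta^2\|\nabla f(x)\|$. Since $\|\nabla f\|^2\le2f$, we have $R^2\le4\eta^2\mathcal H$.

Convexity gives $f(x/2)\le f(x)/2$, so $\mathbb E_\Pi e^{\mathcal H/2}\le2^{3d/2}$. It follows that $\mathbb E_\Pi e^{(\mathcal H-3d)_+/2}\le2$. By the variational formula for relative entropy, every law $\varrho$ on phase space satisfies
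$$\mathbb E_\varrho(\mathcal H-3d)_+\le2\,\mathrm{KL}(\varrho\|\Pi)+2.\tag{8}$$

We also use that Gaussians maximize entropy. If $V$ has mean $v$ and covariance $S$, then
$$2\,\mathrm{KL}(\mathrm{law}(V)\|\gamma)\ge\|v\|^2+\operatorname{tr}S-d-\log\det S\ge\|v\|^2.\tag{9}$$

### 4.1 One-step bounds for guided HMC

For an interval $I$ with halves $J,J'$, let $\delta_I=|\sigma(J)-\sigma(J')|/2$. Set
$$\Lambda(z,u)=\sum_I\log\cosh\delta_I\ge0,$$
where the sum runs over the $n$ intervals that are split on the way to $u$.

**Lemma 6.** *For every $z$ and every node $u$,*
$$r(z,u)\ge\Lambda(z,u)-2c_0\eta^4d.\tag{10}$$
*Moreover, $\mathrm{KL}(q(\cdot\mid z)\|\nu)\le\mathbb E_{u\sim q(\cdot\mid z)}\Lambda(z,u)$.*

*Proof.* We first expand the undamped step $(x^+,p^+)=\Phi_u(x,p)$. Write $G=\nabla f(x)$, $R=R(x,p)$ and $g(s)=\nabla f(y(s))-G$. Since $\|y'\|\le R$, the function $g$ is $R$-Lipschitz, with $g(0)=0$.

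After the second update in (1), the position is $\tilde x=x+u\eta p-u(u-\frac12)\eta^2G$. It satisfies $\|\tilde x-x\|\le R$ and $\tilde x-\frac12u(1-u)\eta^2G=y(u)$. The force in the third update is therefore $G+g(u)+O(\eta^2R)$. Hence
$$
\begin{aligned}
x^+&=y(1)-\eta^2(1-u)g(u)+O(\eta^4R),\\
p^+&=p-\eta G-\eta\big[g(u)+(\tfrac12-u)g(1)\big]+O(\eta^3R).
\end{aligned}\tag{11}
$$
Using $\|G\|\le R/\eta^2$ and $\|p-\eta G\|\le R/\eta$, we obtain
$$
\begin{aligned}
f(x^+)&=f(y(1))-\eta^2(1-u)\langle G,g(u)\rangle+O(\eta^2R^2),\\
\tfrac12\|p^+\|^2&=\tfrac12\|p\|^2-\langle G,y(1)-x\rangle-\big\langle y'(1),g(u)+(\tfrac12-u)g(1)\big\rangle+O(\eta^2R^2).
\end{aligned}
$$
Now $y'(1)+\eta^2(1-u)G=y'(u)$ and $B'(s)=\langle y'(s),g(s)\rangle$. Adding the two lines gives
$$\mathcal H(x^+,p^+)-\mathcal H(x,p)=\Gamma'_{(x,p)}(u)+O(\eta^2R^2).\tag{12}$$
The function $\Gamma'_{(x,p)}$ is $3R^2$-Lipschitz, and $2^{-n}\le\eta^2$. So (12) remains true when $\Gamma'_{(x,p)}(u)$ is replaced by its average over the final interval $I_u$.

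The second line of (11) gives $\eta^2\|G\|\le\eta\|p\|+\eta\|p^+\|+C\eta^2R$. Thus $R\le C\eta(\|p\|+\|p^+\|)$. The remainder in (12) is then at most $C\eta^4(\|p\|^2+\|p^+\|^2)$, with $C$ independent of $c_0$.

Now take $(x,p)=Mz$. The two dampings in $\Psi_u$ lower the energy by
$$\tfrac12(\theta^{-2}-1)\|p\|^2+\tfrac12(1-\theta^2)\|p^+\|^2\ge\tfrac12c_0\eta^4(\|p\|^2+\|p^+\|^2).$$
For large $c_0$ this exceeds the remainder, and so
$$\mathcal H(\Psi_uz)-\mathcal H(z)\le\sigma(I_u).\tag{13}$$

Since $\sigma(I)$ is the mean of $\sigma(J)$ and $\sigma(J')$, the probability (3) equals $e^{\sigma(I)-\sigma(J)}/(2\cosh\delta_I)$. The product over the $n$ levels telescopes, and $\sigma([0,1])=0$. Therefore
$$q(u\mid z)=\nu(u)\,e^{-\sigma(I_u)-\Lambda(z,u)}.$$
Substituting this identity and (13) into (4) proves (10).

Finally, the divergence of the choice (3) from a fair coin is $\delta_I\tanh\delta_I-\log\cosh\delta_I$. This is at most $\log\cosh\delta_I$, as one checks by differentiation. The chain rule gives the last claim. ∎

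Next, run the forward dynamics from $z_0\sim\mu\otimes\gamma$, with no accept-reject step. Define
$$h_j=\mathrm{KL}(\mathrm{law}(z_j)\|\Pi),\qquad a_j=\mathbb E\,\mathrm{KL}(\mathrm{law}(u_j\mid z_j)\|\nu),\qquad b_j=\mathbb E\,\mathrm{KL}(\mathrm{law}(u_j\mid z_{j+1})\|\nu).$$
The quantities $a_j$ and $b_j$ measure the bias of the node, as seen from the two ends of its step.

**Lemma 7.** *If $D(\mu)<\infty$, then $h_{j+1}+a_j+b_j\le h_j+2c_0\eta^4d$ for all $j$.*

*Proof.* Change variables by $(z,u)\mapsto(\Psi_uz,u)$ and use (4). This gives
$$h_{j+1}+b_j=\mathrm{KL}\big(\mathrm{law}(z_{j+1},u_j)\,\|\,\Pi\otimes\nu\big)=h_j-\mathbb E\,r(z_j,u_j).$$
The expectation is finite by (8), since $r$ grows at most quadratically. Lemma 6 bounds it below by $a_j-2c_0\eta^4d$. ∎

### 4.2 Proof of Theorem 1

Fix $N$ and the nodes. At stationarity, the forward move proposes the path $(z_0,\dots,z_N)$ with weight proportional to
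$$e^{-\mathcal H(z_0)}\prod_jq(u_j\mid z_j)\,dz_0.$$
With the same constant of proportionality, the backward move proposes this path with weight
$$e^{-\mathcal H(z_N)}\prod_j\nu(u_j)\,dz_N.$$
Since $dz_N=\theta^{2dN}dz_0$, the second weight is $\exp(\sum_jr(z_j,u_j))$ times the first. The two accepted flows are therefore equal, which proves reversibility.

By (10) and (7), every forward move is accepted with probability at least $e^{-32c_0/A^3}\ge9/10$. This proves part (a).

It follows that $P\ge\frac9{40}Q_1$ and $P\ge\frac9{40}\sum_j\omega_jQ_j$. Hence $P^2\ge Q/20$ for the kernel $Q$ of Lemma 4. Parts (b) and (c) now follow from Lemmas 3 and 4. ∎

### 4.3 Proof of Lemma 4

We join the numerical positions by exact Hamiltonian trajectories. This produces a flow with small impulses at the grid times, and Lemma 7 controls the conditional means of those impulses.

#### 4.3.1 Properties of the interpolated trajectory

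Let $(\mathsf X(x,p),\mathsf P(x,p))$ be the exact flow at time $\eta$. The following four lemmas are proved in Appendices A.2–A.5.

**Lemma 8.** *Let $z=(x,p)$ and $z^+=(x^+,p^+)=\Psi_uz$. There is a unique vector $\chi(z,u)$ such that $\mathsf X(x,p+\chi)=x^+$. It is continuously differentiable and $C\eta^2$-Lipschitz in $p$, and*
$$\|\chi(z,u)\|\le C\eta R(z),\qquad\|\mathbb E_{u\sim\nu}\chi(z,u)\|\le C\eta^3R(z).\tag{14}$$
*The vector $\tilde\chi=p^+-\mathsf P(x,p+\chi)$, regarded as a function of $(z^+,u)$, satisfies (14) with $z^+$ in place of $z$.*

**Lemma 9.** *Let $\psi:\mathbb R^d\to\mathbb R^d$ be continuously differentiable and $l$-Lipschitz, and let $1\le\lambda\le1/(2l)$. For any random vector $V$,*
$$\mathrm{KL}\big(\mathrm{law}(V+\psi(V))\|\gamma\big)\le\Big(1+\frac1\lambda\Big)\mathrm{KL}(\mathrm{law}(V)\|\gamma)+C\lambda\big(\mathbb E\|\psi(V)\|^2+l^2d\big).$$

**Lemma 10.** *Let $(X_t,V_t)$ be a random path on $[0,T]$ that solves Hamilton's equations on each interval $I_j=(j\eta,(j+1)\eta)$. Suppose that $X$ is continuous, and that the law of $(X_t,V_t)$ has finite divergence from $\Pi$ on each interval. Let $\mu_t=\mathrm{law}(X_t)$, let $\xi_0=V_{0+}$, and let $\xi_j$ be the jump of $V$ at time $j\eta$ for $j\ge1$. Then*
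$$\int_0^T(T-t)\big[D(\mu_t)-2\,\mathrm{KL}(V_t\mid X_t)\big]dt\le\frac12W^2(\mu_0,\pi)+T\sum_{j<K}W(\mu_{j\eta},\pi)\,\big\|\mathbb E[\xi_j\mid X_{j\eta}]\big\|_2.$$

**Lemma 11.** *Let $\mu,\mu'$ have finite second moments, and let $a(\mu')=\mathbb E_{z\sim\mu'\otimes\gamma}\mathrm{KL}(q(\cdot\mid z)\|\nu)$. Then*
$$D(\mu'Q_1)\le D(\mu)+\frac{3W^2(\mu,\mu')}{4\eta^2}+10\,a(\mu')+C\eta^4\big(d+\mathbb E_{\mu'}f\big).$$

#### 4.3.2 Proof of the contraction

Let $h=D(\mu)<\infty$. We write $\mathrm{err}$ for any quantity bounded by $C(1+h)/A$. Lemma 7 and (7) give
$$\max_{j\le K}h_j\le h+\mathrm{err},\qquad\sum_{j<K}(a_j+b_j)\le h+\mathrm{err}.\tag{15}$$

**Step 1: Entropy of the interpolation.** Write $z_j=(x_j,p_j)$ and $\chi_j=\chi(z_j,u_j)$. On $I_j$, let $(X_t,V_t)$ be the exact flow started from $(x_j,p_j+\chi_j)$. Then $X$ is continuous and $\mu_{j\eta}=\mu Q_j$. Put $D_t=D(\mu_t)$ and $J_t=\mathrm{KL}(V_t\mid X_t)$.

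The exact flow preserves $\Pi$, so for $t\in I_j$,
$$D_t+J_t\le D(\mu_{j\eta})+\mathrm{KL}(p_j+\chi_j\mid x_j,u_j).$$
The chain rule gives $D(\mu_{j\eta})+\mathrm{KL}(p_j\mid x_j,u_j)\le h_j+a_j$. By (8) and (14), $\mathbb E\|\chi_j\|^2\le C\eta^4(d+h)$. Applying Lemma 9 conditionally on $(x_j,u_j)$, with $\lambda=A$, we get
$$D_t+J_t\le(1+1/A)(h_j+a_j)+CA\eta^4(d+h)\le h+2a_j+\mathrm{err}.\tag{16}$$
In particular, $D_t$ and $J_t$ are at most $C(1+h)$.

Define $\bar D=\sum_j\omega_j\eta^{-1}\int_{I_j}D_t\,dt$, and define $\bar J$ in the same way. Since $\omega_j\le2/K$, inequalities (15) and (16) yield
$$\bar D+\bar J\le h+\mathrm{err}.\tag{17}$$

**Step 2: The impulses are nearly centered.** Let $\Delta_j\in[0,1]$ be the total variation distance between $q(\cdot\mid z_j)$ and $\nu$. Pinsker's inequality gives $\mathbb E\Delta_j^2\le a_j$. By (14),
$$\|\mathbb E[\chi_j\mid z_j]\|^2\le C\eta^4\mathcal H(z_j)(\Delta_j^2+\eta^4).$$
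Use $\mathcal H\Delta_j^2\le3d\Delta_j^2+(\mathcal H-3d)_+$, together with (8) and $\eta^4d\le1$. This gives
$$\|\mathbb E[\chi_j\mid z_j]\|_2^2\le C\eta^4(da_j+1+h).$$
For $\tilde\chi_j=\tilde\chi(z_{j+1},u_j)$, apply the same argument to the law of $u_j$ given $z_{j+1}$. It gives
$$\|\mathbb E[\tilde\chi_j\mid z_{j+1}]\|_2^2\le C\eta^4(db_j+1+h).$$

The jumps are $\xi_j=\tilde\chi_{j-1}+\chi_j$ for $j\ge1$. Also $\xi_0=p_0+\chi_0$, where $\mathbb E[p_0\mid x_0]=0$. By Jensen, Cauchy–Schwarz, (15) and (7),
$$\sum_{j<K}\|\mathbb E[\xi_j\mid x_j]\|_2\le C\sqrt{(K\eta^4d+K^2\eta^4)(1+h)}\le\frac CA\sqrt{1+h}.\tag{18}$$

**Step 3: Entropy passes to the momentum.** Under Assumption (A), Talagrand's inequality states that $W^2(\cdot,\pi)\le2\kappa D(\cdot)$ (Otto and Villani, 2000). Insert this and (18) into Lemma 10, and divide by $T^2/2=2\kappa$. The right side becomes at most $h/2+\mathrm{err}$.

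The density $2(T-t)/T^2$ is within $1/K$ in $L^1$ of the density equal to $\omega_j/\eta$ on $I_j$. Hence
$$\bar D-2\bar J\le h/2+\mathrm{err}.\tag{19}$$
Combining (17) and (19) with weights $11/12$ and $1/12$ gives
$$\bar D+\tfrac34\bar J\le\tfrac{23}{24}h+\mathrm{err}.\tag{20}$$

**Step 4: Return to the grid.** The curve $\mu_t$ solves the continuity equation with velocity field $\mathbb E[V_t\mid X_t]$. Its Wasserstein speed is at most the $L^2$ norm of this field (Ambrosio et al., 2008, Theorem 8.3.1). By (9), that norm is at most $\sqrt{2J_t}$. So for $t\in I_j$,
$$W^2(\mu_{j\eta},\mu_t)\le2(t-j\eta)\int_{I_j}J_s\,ds.$$

Let $\Xi=\sum_j\omega_jD(\mu Q_jQ_1)$ and $\bar a=\sum_j\omega_ja(\mu Q_j)$. Apply Lemma 11 to the pair $\mu_t$, $\mu'=\mu Q_j$. Averaging over $t\in I_j$ and then over $j$, we obtain
$$\Xi\le\bar D+\tfrac34\bar J+10\bar a+\mathrm{err}\le\tfrac{23}{24}h+10\bar a+\mathrm{err}.$$
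Lemma 7, applied to a single step from $\mu Q_j\otimes\gamma$, also gives $\Xi\le h-\bar a+\mathrm{err}$. Adding ten times this inequality to the previous one eliminates $\bar a$. By convexity,
$$D(\mu Q)\le\Xi\le\Big(1-\frac1{264}\Big)h+\frac{C(1+h)}A.$$
For sufficiently large $A$, this implies (6) with $\rho=1/300$. ∎

## 5 Discussion

We have shown that the Metropolis correction does not force a slow start. One exactly reversible HMC kernel mixes from every initialization at cost $\kappa^{2/3}d^{1/3}+\kappa$, up to logarithms, assuming only Hessian bounds.

Several questions remain open. We have not proved a matching lower bound. In particular, Proposition 5 concerns a single transition, and it does not rule out fast mixing for every chain whose proposals use only gradients. The additive term $\kappa$, which dominates only when $\kappa>d$, comes from the high-energy states in Step 2. Lemma 6 does not use convexity, so an extension to non-log-concave targets would mainly require a substitute for Lemma 10. Finally, we have neither optimized the constants nor tested the algorithm numerically.

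## Appendix A Proofs of Lemmas 3 and 8–11

### A.1 Proof of Lemma 3

**Spectral gap.** Let $0<\pi(S)\le1/2$, and let $\mu$ be $\pi$ conditioned on $S$. Then $h=D(\mu)=\log(1/\pi(S))\ge1/2$. Put $y=\mu Q(S^c)$, and let $H_2$ denote the binary entropy. Data processing and (6) give
$$(1-y)h-H_2(y)\le D(\mu Q)\le(1-\rho/2)h.$$
Hence $y+2H_2(y)\ge\rho/2$, so $y\ge c_\rho$ for some $c_\rho>0$ depending only on $\rho$.

The conductance of $P^2$ is therefore at least $\alpha c_\rho$. A reversible kernel with conductance $\phi$ has right spectral gap at least $\phi^2/2$ (Lawler and Sokal, 1988). Thus $\|P\|^2\le1-(\alpha c_\rho)^2/2$ on mean-zero functions.

**Mixing.** Write $P^2=\alpha Q+(1-\alpha)Q'$, where $Q'$ is a Markov kernel. Then $\pi Q'\le2\pi$, so $D(\mu Q')\le D(\mu)+\log2$ by data processing. Convexity gives
$$D(\mu P^2)\le(1-\alpha\rho)D(\mu)+1.\tag{21}$$
After a number of iterations of order $\log(2+D(\mu))$, the divergence is at most $C_1=1+1/(\alpha\rho)$.

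Let $\mu_1$ be any law with $D(\mu_1)\le C_1$, and let $g=d\mu_1/d\pi$. Since $\mathbb E_{\mu_1}\log_+g\le C_1+1$, the set $\{g\le e^{2C_1+2}\}$ has $\mu_1$-measure at least $1/2$. Let $\mu'$ be $\mu_1$ conditioned on this set. Then $\mu'$ is $C_2$-warm with $C_2=2e^{2C_1+2}$.

We can write $\mu_1=\frac12\mu'+\frac12\mu''$ for a probability law $\mu''\le2\mu_1$, and then $D(\mu'')\le2C_1+4$. By (21), a bounded number of iterations brings the divergence of $\mu''$ below $C_1$, and we split again.

Warmness is preserved by $P$. After $k$ rounds, the law is therefore a mixture of a $C_2$-warm law and a remainder of mass $2^{-k}$. Take $k=\lceil\log_2(2/\epsilon)\rceil$, and apply the spectral gap to the warm part. ∎

### A.2 Proof of Lemma 8

Let $x_t$ be the exact trajectory from $(x,p)$. Then
$$\mathsf X(x,p)=x+\eta p-\eta^2\bar G(x,p),\qquad\bar G=\int_0^1(1-s)\nabla f(x_{s\eta})\,ds.$$
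Grönwall's inequality gives $\|x_{s\eta}-y(s)\|\le C\eta^2R$ and
$$\|\bar G(x,p)-\bar G(x',p')\|\le\|x-x'\|+\eta\|p-p'\|.\tag{22}$$
Thus $p\mapsto\mathsf X(x,p)$ is a $C^1$ diffeomorphism, with Jacobian $\eta(I_d+O(\eta^2))$ in operator norm. By (1), the map $p\mapsto x^+$ has a Jacobian of the same form. This proves the existence, uniqueness and regularity of $\chi$.

In the notation of Lemma 6,
$$\mathsf X(x,p)=y(1)-\eta^2\int_0^1(1-s)g(s)\,ds+O(\eta^4R).$$
Damping changes $x^+$ by $O(\eta^5\|p\|)=O(\eta^4R)$, so the first line of (11) also holds for $\Psi_u$. Since $x^+-\mathsf X(x,p)=\eta\chi+O(\eta^3\|\chi\|)$, we obtain
$$\chi=-\eta\Big[(1-u)g(u)-\int_0^1(1-s)g(s)\,ds\Big]+O(\eta^3R).$$
The function $(1-s)g(s)$ is $2R$-Lipschitz, and $\nu$ is a midpoint rule with mesh at most $\eta^2$. Both bounds in (14) follow.

For $\tilde\chi$, note that $M^{-1}\Phi_{1-u}M^{-1}$ maps $Fz^+$ to $Fz$. The exact flow from $(x^+,-p^++\tilde\chi)$ also reaches position $x$ at time $\eta$. So $\tilde\chi$ is the correction just analyzed, for the state $Fz^+$, the node $1-u$ and the factor $\theta^{-1}$. That analysis used only $|\theta-1|=O(\eta^4)$, and $\nu$ is symmetric under $u\mapsto1-u$. ∎

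### A.3 Proof of Lemma 9

Let $k(t)=\mathrm{KL}(\mathrm{law}(V+t\psi(V))\|\gamma)$, and assume $k(0)<\infty$. For $|t|l\le1/2$, a change of variables gives
$$
\begin{aligned}
k(t)&=k(0)+\mathbb E\Big[t\langle V,\psi\rangle+\tfrac{t^2}2\|\psi\|^2-\log\det(I_d+t\nabla\psi)\Big]\\
&=k(0)+t\,\mathbb E[\langle V,\psi\rangle-\operatorname{div}\psi]+O\big(t^2(\mathbb E\|\psi\|^2+l^2d)\big).
\end{aligned}
$$
The linear terms cancel in $k(1)+k(-\lambda)/\lambda$. The claim follows because $k(-\lambda)\ge0$. ∎

### A.4 Proof of Lemma 10

**Bounded paths.** Suppose first that $(X,V)$ is uniformly bounded. Fix $s>0$, and let $Y_t=X_t+sZ$ with $Z\sim\gamma$ independent. Let $m_t$ be the density of $Y_t$. Let $v_t(y)$ and $S_t(y)$ be the mean and covariance of $V_t$ given $Y_t=y$.

Differentiating the Gaussian kernel shows that, on each $I_j$, the fields $v$, $S$ and their spatial derivatives are bounded, and $\partial_tv$ grows at most linearly. It also gives
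$$\partial_tm+\operatorname{div}(mv)=0,\qquad \mathfrak a:=\partial_tv+(v\cdot\nabla)v=-\mathbb E[\nabla f(X_t)\mid Y_t=\cdot\,]-\frac{\operatorname{div}(mS)}m.$$
The flow $\dot\zeta_t=v_t(\zeta_t)$ with $\zeta_0\sim m_0$ therefore has law $m_t$ and acceleration $\mathfrak a$.

We use the following facts of Brenier and McCann (see Villani, 2003, Chapters 2 and 4). The optimal map $\mathcal T$ from $m_t$ to $\pi$ is the gradient of a convex function. Its distributional derivative dominates its almost-everywhere derivative $\nabla\mathcal T\succeq0$. Finally, $m_t=\pi(\mathcal T)\det\nabla\mathcal T$ almost everywhere.

Put $w(t)=\frac12W^2(m_t,\pi)$. For fixed $t$, the function $t'\mapsto\frac12\mathbb E\|\zeta_{t'}-\mathcal T\zeta_t\|^2$ lies above $w$ and touches it at $t$. These functions have uniformly bounded first and second derivatives on each $I_j$. Hence $w$ is Lipschitz and semiconcave there. For almost every $t$, writing $Y=Y_t$,
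$$w''(t)\le\mathbb E\|v(Y)\|^2+\mathbb E\langle Y-\mathcal TY,\mathfrak a(Y)\rangle.\tag{23}$$

By smoothness and convexity, the force term in (23) is at most
$$\mathbb E[f(\mathcal TY)-f(Y)]+s\sqrt d\,W(m_t,\pi).$$
For the remaining term, integration by parts gives
$$-\int\langle y-\mathcal Ty,\operatorname{div}(mS)\rangle\,dy\le\mathbb E\operatorname{tr}\big((I_d-\nabla\mathcal T)S\big).$$
A cutoff justifies this step, because $\mathcal T\in L^2(m)$, $S$ is bounded, and $\|\operatorname{div}(mS)\|/m$ grows at most linearly.

Next, $\operatorname{tr}(\nabla\mathcal T\,S)\ge d+\log\det\nabla\mathcal T+\log\det S$. Together with (9), this gives
$$\|v\|^2+\operatorname{tr}\big((I_d-\nabla\mathcal T)S\big)\le2\,\mathrm{KL}(\mathrm{law}(V_t\mid Y)\|\gamma)-\log\det\nabla\mathcal T.$$
The Jacobian equation gives $D(m_t)=\mathbb E[f(Y)-f(\mathcal TY)+\log\det\nabla\mathcal T]$. Also $\mathrm{KL}(V_t\mid Y_t)\le\mathrm{KL}(V_t\mid X_t)$, since $Z$ is independent. So (23) becomes
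$$w''(t)\le2\,\mathrm{KL}(V_t\mid X_t)-D(m_t)+s\sqrt d\,W(m_t,\pi).\tag{24}$$

At a grid time $t=j\eta$, the touching function gives
$$w'(t+)-w'(t-)\le\mathbb E\langle Y-\mathcal TY,\xi_j\rangle\le W(m_t,\pi)\,\|\mathbb E[\xi_j\mid X_t]\|_2,\tag{25}$$
with the convention $w'(0-)=0$.

By semiconcavity, the singular part of $w''$ on each $I_j$ is nonpositive. Integrate (24) and (25) against $T-t$, and use $w(T)\ge0$. Letting $s\to0$ proves the claim, by Fatou's lemma and the lower semicontinuity of $D$.

**General paths.** Condition on the event $E_k$ that $\mathcal H\le k$ along the whole path, and let $k\to\infty$. The bracket on the left side of the claim equals $3D(\mu_t)-2\,\mathrm{KL}(\mathrm{law}(X_t,V_t)\|\Pi)$.

The first term is handled by Fatou's lemma and lower semicontinuity. The second is constant on each $I_j$. It converges by dominated convergence, because the unnormalized conditioned densities increase to the original one.

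On the right side, the Wasserstein distances converge, since second moments are finite. The squared jump norms are
$$\frac1{\mathbb P(E_k)}\,\mathbb E\left[\frac{\|\mathbb E[\xi_j\mathbf 1_{E_k}\mid X_{j\eta}]\|^2}{\mathbb P(E_k\mid X_{j\eta})}\right].$$
They converge as well, since the integrand is dominated by $\mathbb E[\|\xi_j\|^2\mid X_{j\eta}]$. ∎

### A.5 Proof of Lemma 11

Let $(X,X')$ be an optimal coupling of $\mu$ and $\mu'$, and let $V\sim\gamma$ be independent. Draw $U\sim q(\cdot\mid(X',V))$, and let $Y\sim\mu'Q_1$ be the position of $\Psi_U(X',V)$. Define $V^*$ by
$$\mathsf X(X,V^*)=Y=\mathsf X(X',V+\chi).$$
By (22) and Lemma 8, we have $V^*=V+\psi(V)+b$ with $b=(X'-X)/\eta$. Given $(X,X',U)$, the map $\psi$ is $C^1$ and $C\eta^2$-Lipschitz, and
$$\|\psi(V)\|\le C\eta^2\|b\|+C\eta R(X',V).$$

The exact flow preserves $\Pi$. Data processing therefore gives
$$D(\mu'Q_1)\le D(\mu)+\mathrm{KL}(V^*\mid X,X',U).$$
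The chain rule gives $\mathrm{KL}(V\mid X,X',U)\le a(\mu')$. Lemma 9 with $\lambda=1$ then yields
$$k:=\mathrm{KL}(V+\psi(V)\mid X,X',U)\le2a(\mu')+C\eta^4\big(\|b\|_2^2+d+\mathbb E_{\mu'}f\big).$$

Translating a law with mean $v$ by $b$ adds $\langle b,v\rangle+\|b\|^2/2$ to its divergence from $\gamma$. By (9),
$$\mathrm{KL}(V^*\mid X,X',U)\le k+\|b\|_2\sqrt{2k}+\tfrac12\|b\|_2^2\le5k+\tfrac58\|b\|_2^2.$$
Since $\|b\|_2=W(\mu,\mu')/\eta$, the claim follows for small $\eta$. ∎

## Appendix B Proof of Corollary 2

Part (a) follows from $D(\mu)\le\log\beta$. Part (b) follows because the stated Gaussian is $\kappa^{d/2}$-warm.

For part (c), use the normalization of Section 4. Fix the position, momentum, length and direction of a move. By (4), a node sequence that raises $\mathcal H$ by $\Delta$ is proposed and accepted with probability at most $2e^{-\Delta}$. There are at most $2^{nK}$ sequences, so the expected positive part of the accepted energy increase is at most $nK+2$. Hence
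$$Pf\le f+d+nK+2.\tag{26}$$

Since $P\ge Q_1/5$, we can realize each iteration by tossing an independent coin that selects $Q_1$ with probability $1/5$. With probability at least $1-\epsilon/2$, the first success occurs within $O(\log(2/\epsilon))$ iterations. Condition on its time, which is an event of probability at least $(\epsilon/2)^C$.

By (26), the law $\mu'$ just before the success has $\mathbb E_{\mu'}f\le(2\kappa d/\epsilon)^C(1+f(x))$. Also $W^2(\pi,\mu')\le4\kappa\,\mathbb E_{\mu'}f+2\kappa d$ and $a(\mu')\le n$. Lemma 11 with $\mu=\pi$ therefore gives
$$D(\mu'Q_1)\le(2\kappa d/\epsilon)^C(1+f(x)).$$
Applying Theorem 1(c) from this law, with error $\epsilon/2$, completes the proof. ∎

## Appendix C Proof of Proposition 5

Run the kernel on $f_0(y)=\|y\|^2/2$, and let $\mathcal R=|\mathrm{Jac}|\,e^{-\Delta\mathcal H}$ be its acceptance ratio. A change of variables shows that $\mathbb E\mathcal R=1$ when the position has law $\gamma$. For large $d$, we can therefore fix $x$ with $d/2\le\|x\|^2\le2d$ and $\mathbb E[\mathcal R\mid x]\le2$.

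Let $\varphi$ be a fixed smooth function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set $w=(3\|\varphi''\|_\infty\log d)^{1/2}$ and $\hat x=x/\|x\|$. The region $(1-\delta)\|x\|<\langle\hat x,y\rangle<\|x\|$ contains $k=\lfloor\delta\|x\|/w\rfloor$ disjoint slabs of width $w$. If $k=0$, the claim is trivial.

Otherwise, the at most $K$ queries made from $x$ on $f_0$ enter one of these slabs with probability at most $K/k$. Write that slab as $\{t-w<\langle\hat x,y\rangle<t\}$, and define
$$f(y)=f_0(y)+(\log d)\,\varphi\big((t-\langle\hat x,y\rangle)/w\big).$$
The Hessian of $f$ lies between $\frac23I_d$ and $\frac43I_d$, and $\nabla f=\nabla f_0$ outside the slab.

Couple the runs on $f$ and $f_0$ by using the same momentum and seed. Unless a query enters the slab, they produce the same proposal and Jacobian. If that proposal lies in the stated half-space, its acceptance ratio under $f$ is $\mathcal R/d$. The transition probability is thus at most $K/k+2/d$, which gives the claim. ∎

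## References

- J. Altschuler and S. Chewi (2023). Shifted composition I: Harnack and reverse transport inequalities. Preprint.
- J. Altschuler and S. Chewi (2024). Faster high-accuracy log-concave sampling via algorithmic warm starts. *J. ACM* 71(3).
- L. Ambrosio, N. Gigli and G. Savaré (2008). *Gradient Flows*, 2nd edition. Birkhäuser.
- N. Bou-Rabee (2026a). Persistence pays: Square-root condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a non-reversibly updated accept/reject uniform. arXiv:2610.35781.
- N. Bou-Rabee (2026b). Breaking resonance: Square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322.
- N. Bou-Rabee and M. Marsden (2025). Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. *Ann. Appl. Probab.*
- F. Chen, S. Chewi, A. Rakhlin and M. S. Zhang (2026a). Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.
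- F. Chen, S. Chewi, J. Lu and M. S. Zhang (2026b). High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710.
- Y. Chen, R. Dwivedi, M. J. Wainwright and B. Yu (2020). Fast mixing of Metropolized Hamiltonian Monte Carlo: Benefits of multi-step gradients. *JMLR* 21.
- Y. Chen, K. Gatmiry and M. Jiang (2023). When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724.
- S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic and P. Rigollet (2021). Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*.
- S. Duane, A. Kennedy, B. Pendleton and D. Roweth (1987). Hybrid Monte Carlo. *Phys. Lett. B* 195.
- E. Hairer, R. McLachlan and R. Skeel (2009). On energy conservation of the simplified Takahashi–Imada method. *ESAIM: M2AN* 43.
- G. Lawler and A. Sokal (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. AMS* 309.
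- Y. T. Lee, R. Shen and K. Tian (2021). Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480.
- J. Lu (2026). A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. Preprint.
- S. Mitra, V. Srinivasan, X. Wang and A. Wibisono (2026). Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902.
- R. Neal (2011). MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*.
- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint.
- F. Otto and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.
- Q. Qin (2026). A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847.
- R. Shen and Y. T. Lee (2019). The randomized midpoint method for log-concave sampling. *NeurIPS*.
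- J. Siepmann and D. Frenkel (1992). Configurational bias Monte Carlo: A new sampling scheme for flexible chains. *Mol. Phys.* 75.
- C. Villani (2003). *Topics in Optimal Transportation*. AMS.
- K. Wu, S. Schmidler and Y. Chen (2022). Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. *JMLR* 23.
- M. S. Zhang, J. Altschuler and S. Chewi (2026). Algorithmic warm starts for Hamiltonian Monte Carlo. arXiv:2603.22741.
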